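# The Radius of Metric Regularity of Monotone Mappings in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Key words:** metric regularity, distance to irregularity, Eckart-Young theorem, monotone mappings, subdifferentials, Schur property, quadratic forms.

**AMS Subject Classification:** Primary: 49J53. Secondary: 47H05, 46B20, 90C31.

**Abstract**

In finite dimensions, the radius of metric regularity under linear perturbations is the reciprocal of the regularity modulus. We ask how large the product of the two can be for a monotone mapping from a real Banach space $X$ to its dual, when the modulus is finite and positive. For subdifferentials of convex functions the supremum is determined in every $X$, in terms of the behavior of quadratic forms along sequences of unit vectors. For maximal monotone mappings the supremum is at least $1+\sqrt2$ whenever $X$ lacks the Schur property. It is computed for every $\ell_p$, being $1$ for $p=1$ and infinite for $p>2$. In $L_p[0,1]$ it is finite exactly when $1<p\le2$.

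## 1 Introduction

Let $X\neq\{0\}$ be a real Banach space with dual $X^*$, and let $L(X,X^*)$ be the space of continuous linear mappings between them. Consider a set-valued mapping $F:X\rightrightarrows X^*$ and a pair $(\bar x,\bar y)\in\operatorname{gph}F$. The *regularity modulus* $\operatorname{reg}F(\bar x\,|\,\bar y)$ is the infimum of the constants $\kappa>0$ for which

$$d(x,F^{-1}(y))\le\kappa\,d(y,F(x))$$

throughout some neighborhood of $(\bar x,\bar y)$. When the modulus is finite, $F$ is *metrically regular* at $\bar x$ for $\bar y$. It is *strongly* regular if, in addition, $F^{-1}$ has a single-valued localization around $(\bar y,\bar x)$. Dontchev, Lewis and Rockafellar [6] introduced the *radius of metric regularity*

$$\operatorname{rad}F(\bar x\,|\,\bar y)=\inf_{G\in L(X,X^*)}\big\{\,\|G\|\ \big|\ F+G\text{ not metrically regular at }\bar x\text{ for }\bar y+G\bar x\,\big\}.$$

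Their extension of the Eckart-Young theorem, which allows any Banach space as the range, reads as follows in our setting.

**Theorem 1.1** (Dontchev-Lewis-Rockafellar). *If $\operatorname{gph}F$ is locally closed at $(\bar x,\bar y)$, then*

$$\operatorname{rad}F(\bar x\,|\,\bar y)\ \ge\ 1/\operatorname{reg}F(\bar x\,|\,\bar y),\tag{1.1}$$

*with equality when $\dim X<\infty$.*

In infinite dimensions, equality is known for closed sublinear mappings at the origin [6], for a class of mappings into finite-dimensional spaces [18], and for perfectly regular mappings [13], [12]. Ioffe showed that it can fail in Hilbert space; see [12, Theorem 5.61]. If nonlinear Lipschitz perturbations are admitted, equality is restored for continuous single-valued mappings (Ioffe [11]) and for closed-graph mappings between Asplund spaces (Gfrerer and Kruger [9]).

We keep the original, linear perturbations and study *monotone* mappings, those with $\langle x'-x,y'-y\rangle\ge0$ whenever $y\in F(x)$ and $y'\in F(x')$. They include the subdifferentials of convex functions, and the mappings $f+N_C$ of [6, Section 5] when $f$ is monotone. The closest earlier result is that of Dontchev, Eberhard and Rockafellar [5], who determined the distance to the loss of local *monotonicity* in Hilbert space. Our concern is the loss of regularity. The size of the gap in (1.1) turns out to be a geometric characteristic of $X$.

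**Definition 1.2** (radius constants). *The constant $c_{\rm mon}(X)$ is the supremum of*

$$\operatorname{rad}F(\bar x\,|\,\bar y)\cdot\operatorname{reg}F(\bar x\,|\,\bar y)$$

*over all maximal monotone $F:X\rightrightarrows X^*$ and all $(\bar x,\bar y)\in\operatorname{gph}F$ with $0<\operatorname{reg}F(\bar x\,|\,\bar y)<\infty$. The constant $c_{\rm sub}(X)$ is the same supremum restricted to $F=\partial\varphi$ with $\varphi$ proper, lower semicontinuous and convex.*

We have $1\le c_{\rm sub}(X)\le c_{\rm mon}(X)\le\infty$, and the value $1$ means that (1.1) is an equation throughout the class in question. For a sequence $z=(z_n)$ of unit vectors in $X$, put

$$\sigma(z)=\sup_{\|G\|\le1}\ \limsup_{n\to\infty}|\langle z_n,Gz_n\rangle|,\qquad\text{and let}\qquad\sigma(X)=\inf_z\sigma(z).$$

Having $\sigma(z)>0$ for every $z$ is the degree-two form of the polynomial Schur property studied in [4], [8]. Our first result identifies $c_{\rm sub}(X)$ in every space, with the convention $1/0=\infty$.

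**Theorem 1.3** (characterization for subdifferentials). *For every $X$,*

$$c_{\rm sub}(X)=1/\sigma(X).$$

*Moreover, some convex subdifferential on $X$ has a finite positive modulus and an infinite radius if and only if $\sigma(z)=0$ for some sequence $z$ of unit vectors.*

Hilbert spaces have $\sigma(X)=1$, so for subdifferentials equality can survive in infinite-dimensional reflexive spaces. For monotone mappings it cannot, whatever the norm. Recall that $X$ has the *Schur property* if its weakly null sequences converge in norm.

**Theorem 1.4** (universal lower bound). *If $X$ lacks the Schur property, in particular if it is reflexive and infinite-dimensional, then*

$$c_{\rm mon}(X)\ge1+\sqrt2.$$

The next theorem shows that this bound cannot be raised and that the hypothesis cannot be dropped. For $1<p\le2$, with conjugate exponent $p'$, let

$$\gamma_p=\max\big\{\,(a^p+(2a+b)^p)^{1/p}\ \big|\ a,b\ge0,\ a^{p'}+b^{p'}=1\,\big\}.$$

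Then $\gamma_2=1+\sqrt2$, while $\gamma_p\to4$ as $p\searrow1$.

**Theorem 1.5** (classical spaces).

(a) *$c_{\rm sub}(\ell_1)=c_{\rm mon}(\ell_1)=1$. For the mappings on $\ell_1$ in Definition 1.2, the radius is unchanged when $G$ is restricted to have rank one.*

(b) *For $1<p\le2$, one has $c_{\rm sub}(\ell_p)=2^{2/p-1}$ and $c_{\rm mon}(\ell_p)=\gamma_p$, and both constants are finite for $L_p[0,1]$.*

(c) *On $\ell_p$ and $L_p[0,1]$ for $2<p\le\infty$, on $c_0$, and on $L_1[0,1]$, there are convex subdifferentials with modulus $1$ and infinite radius.*

Thus the exact radius theorem holds for monotone mappings on $\ell_1$, although the constants for $\ell_p$ tend to $4$ as $p\searrow1$ and no constant works for $L_1$. We do not determine $c_{\rm mon}(X)$ for general $X$, nor whether it must be finite when $c_{\rm sub}(X)$ is.

Section 2 expresses the radius through secants of the graph. Section 3 constructs the convex function behind our lower bounds and proves Theorem 1.3. Theorem 1.4 is proved in Section 4. Sections 5 and 6 supply the upper bounds in Theorem 1.5. Standard facts about classical Banach spaces can be found in [1].

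## 2 Secants and Critical Perturbations

After a translation, we take $(\bar x,\bar y)=(0,0)$ and write simply $\operatorname{reg}F$ and $\operatorname{rad}F$. Regularity will always refer to this point. We use the equivalence, with the same modulus, between metric regularity of $F$ and the Aubin property of $F^{-1}$ [6, (1.4)]. The following fact goes back to Kenderov [16].

**Proposition 2.1** (single-valued inverses). *If $F$ is monotone and metrically regular, then $S=F^{-1}$ is single-valued and Lipschitz continuous around $0$, and its Lipschitz modulus at $0$ is $\operatorname{reg}F$.*

**Proof.** For $y$ near $0$ there is $x\in F^{-1}(y)$ near $0$. Given $w\in X^*$, the Aubin property provides $x_\tau\in F^{-1}(y+\tau w)$ with $x_\tau\to x$ as $\tau\searrow0$. Any $x'\in F^{-1}(y)$ satisfies $\langle x_\tau-x',w\rangle\ge0$, hence $\langle x-x',w\rangle\ge0$. Since $w$ is arbitrary, $x'=x$. The Aubin property now reduces to Lipschitz continuity. □

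For such $F$, a *secant sequence* is a sequence of pairs $(x_n,y_n)$ with $(y_n)$ bounded and

$$x_n=\frac{S(b_n+\tau_ny_n)-S(b_n)}{\tau_n},\qquad b_n\to0,\quad0<\tau_n\to0.\tag{2.1}$$

Always $\|x_n\|\le(\operatorname{reg}F+o(1))\|y_n\|$. There are secant sequences with $\|y_n\|=1$ and $\|x_n\|\to\operatorname{reg}F$, and we call them *extremal*. We call $G\in L(X,X^*)$ *critical* if some secant sequence has $y_n+Gx_n\to0$ but $y_n\not\to0$.

**Proposition 2.2** (continuation). *Let $F$ be monotone and metrically regular, and let $G\in L(X,X^*)$. Let $J$ be the set of $t\in[0,1]$ for which $F+tG$ is strongly regular. The following conditions are equivalent, and they imply $J=[0,1]$:*

(a) *$F+tG$ is metrically regular for all $t\in[0,1]$;*

(b) *$\operatorname{reg}(F+tG)$ is bounded over $t\in J$;*

(c) *no $tG$ with $t\in[0,1]$ is critical.*

*Consequently $\operatorname{rad}F=\inf\{\,\|G\|\mid G\text{ critical}\,\}$.*

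**Proof.** By [6, Theorem 3.3], if $\Phi$ has locally closed graph, $\operatorname{reg}\Phi<k$, and $A$ is linear with $k\|A\|<1$, then $\operatorname{reg}(\Phi+A)\le k/(1-k\|A\|)$. Strong regularity is inherited too (cf. [7]), since two nearby solutions for the same right side satisfy $\|x-x'\|\le k\|A\|\|x-x'\|$.

Thus (a) implies (b) by compactness of $[0,1]$. Under (b) we can move from $0\in J$ by steps of a fixed length, so $J=[0,1]$ and (a) holds. If $k$ exceeds the bound in (b), every secant sequence then satisfies $\|x_n\|\le k\|y_n+tGx_n\|$ for large $n$, which gives (c).

If (b) fails, there are $t_n\in J$ with $t_n\to t$ and $\operatorname{reg}(F+t_nG)>n$. Choosing suitable pairs of points of $\operatorname{gph}(F+t_nG)$ within $1/n$ of the origin, we obtain a secant sequence for $F$ with $\|y_n\|=1$ and $\|x_n\|>n\|y_n+t_nGx_n\|$. Since $(x_n)$ is bounded, $tG$ is critical. Finally, the formula for the radius follows from the equivalence of (a) and (c). □

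**Example 2.3** (an infinite radius). *On $\ell_p$ with $2<p<\infty$, the function $\varphi(x)=\sum_i\big(\tfrac12x(i)^2+2^{-i}|x(i)|\big)$ has $\operatorname{reg}\partial\varphi=1$ and $\operatorname{rad}\partial\varphi=\infty$.*

**Detail.** Here $S(y)(i)=\operatorname{sgn}y(i)\cdot\max\{|y(i)|-2^{-i},0\}$, which has Lipschitz modulus $1$ at $0$. In a secant sequence each coordinate of $x_n$ is eventually zero, so $x_n\to0$ weakly. Every $G:\ell_p\to\ell_{p'}$ is compact by Pitt's theorem. Hence $Gx_n\to0$, and $G$ is not critical. □

We also need a local form of the Baillon-Haddad inequality [3]. Its usual proof works for any norm.

**Lemma 2.4** (Baillon-Haddad). *Let $h$ be convex and differentiable on an open ball of radius $3r$ in a normed space, with $\nabla h$ Lipschitz continuous with constant $k$. Then on the concentric open ball of radius $r$,*

$$\langle\nabla h(y')-\nabla h(y),\,y'-y\rangle\ge k^{-1}\|\nabla h(y')-\nabla h(y)\|^2 .$$

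**Proof.** Put $d=\nabla h(y')-\nabla h(y)$. The function $g=h-\langle\nabla h(y),\cdot\rangle$ is minimized at $y$. For $\|u\|=\|d\|/k\le\|y'-y\|$ we therefore have

$$g(y)\le g(y'+u)\le g(y')+\langle d,u\rangle+\tfrac k2\|u\|^2.$$

Taking the infimum over $u$ gives $g(y)\le g(y')-\|d\|^2/(2k)$. Add the same inequality with $y$ and $y'$ interchanged. □

## 3 Quadratic Forms and the Radius for Subdifferentials

The upper estimate in Theorem 1.3 rests on the fact that, along a symmetric perturbation, a convex subdifferential cannot lose monotonicity before it loses regularity. For the related link between regularity and quadratic growth in Hilbert space, see [2].

**Proposition 3.1** (upper estimate). *Let $F=\partial\varphi$, with $\varphi$ proper, lower semicontinuous and convex, have $\kappa=\operatorname{reg}F\in(0,\infty)$. Let $(x_n,y_n)$ be an extremal secant sequence and $z_n=x_n/\|x_n\|$. Then $\kappa\operatorname{rad}F\le1/\sigma(z)$.*

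**Proof.** The conjugate $h=\varphi^*$ satisfies, near $0$,

$$0\le h(y')-h(y)-\langle S(y),y'-y\rangle\le\langle S(y')-S(y),y'-y\rangle=O(\|y'-y\|^2).\tag{3.1}$$

Let $G$ be symmetric, meaning $\langle x,Gx'\rangle=\langle x',Gx\rangle$, with $\|G\|<\operatorname{rad}F$. By Proposition 2.2, the mappings $F+tG$ for $t\in[0,1]$ have single-valued local inverses $S_t$ whose Lipschitz moduli at $0$ are less than a common $k$. For $w$ near $0$ set

$$h_t(w)=h(y)+\tfrac t2\langle x,Gx\rangle,\qquad\text{where }x=S_t(w),\quad y=w-tGx .$$

Since $x=S(y)$, it follows from (3.1) and symmetry that an increment $\Delta w$ changes $h_t$ by

$$\langle x,\Delta y\rangle+t\langle x,G\Delta x\rangle+O(\|\Delta w\|^2)=\langle x,\Delta w\rangle+O(\|\Delta w\|^2).$$

Hence $S_t=\nabla h_t$.

If $S_t$ is monotone near $0$, then $h_t$ is convex there, and Lemma 2.4 gives $\langle\Delta x,\Delta w\rangle\ge\|\Delta x\|^2/k$ on $\operatorname{gph}(F+tG)$ near the origin. In that case $S_{t'}$ is monotone near $0$ whenever $|t'-t|\,\|G\|\le1/k$. Starting from $t=0$, we find after finitely many steps that $S_1$ is monotone near $0$.

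Applying this to both $G$ and $-G$, we get $|\langle x_n,Gx_n\rangle|\le\langle x_n,y_n\rangle\le\|x_n\|$ for large $n$. Thus $\limsup|\langle z_n,Gz_n\rangle|\le1/\kappa$. Symmetrization preserves the quadratic form and does not increase the norm, so $r\sigma(z)\le1/\kappa$ for every positive $r<\operatorname{rad}F$. □

For the reverse estimate we need a convex function on $X^*$ whose second derivative is close to $z_n\otimes z_n$ at some points tending to $0$, but never substantially involves two of the $z_n$ at once. A single construction on $\ell_\infty$ serves for all spaces. Let $e_n$ be the unit vectors of $\ell_1$, let $e_n\otimes e_n$ be the operator $v\mapsto v_ne_n$, and put $a_n=10^{-n}$.

**Lemma 3.2** (one direction at a time). *Let $0<\lambda<1$. There is a differentiable convex function $h$ on $\ell_\infty$, with gradient $Q:\ell_\infty\to\ell_1$, and there are operators $H(v)\in L(\ell_\infty,\ell_1)$ of norm at most $1$, with these properties.*

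(a) *For every Lipschitz curve $v(\cdot)$, with coordinatewise derivative $\dot v$,*
$$Q(v(1))-Q(v(0))=\int_0^1H(v(s))\dot v(s)\,ds.$$

(b) *$Q_n(v)=0$ whenever $v_n\le a_n$.*

(c) *For each $v$ one can write $H(v)=\omega\,e_n\otimes e_n+R$ for some $n$, where $\|R\|\le\|v\|$, $0\le\omega\le\lambda$, and $\omega=0$ unless $v_n>a_n$.*

(d) *Around any point with $v_n=3a_n$ and $\|v\|\le9a_n$, property (c) holds with this $n$ and $\omega=\lambda$.*

**Proof.** Let $\eta=1-\lambda$ and $I_n=(2.5a_n,3.5a_n)$. Choose smooth functions $k_n,\chi_n,\rho_n$ on the real line as follows.

- $k_n$ vanishes on $(-\infty,a_n]$, and $0\le k_n''\le\eta a_n/2$, with $k_n''=\eta a_n/2$ on $[2a_n,\infty)$.
- $\chi_n$ takes values in $[0,1]$, vanishes on $I_n$, and equals $1$ outside $(2a_n,4a_n)$.
- $\rho_n$ has compact support in $I_n$, satisfies $|\rho_n|,|\rho_n'|\le\varepsilon_n$ and $-\varepsilon_n\le\rho_n''\le\lambda$, and has $\rho_n''=\lambda$ near $3a_n$.

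Such a $\rho_n$ exists for any $\varepsilon_n>0$. Indeed, take a bump with values in $[0,\lambda]$ that equals $\lambda$ near $3a_n$, integrate it twice from the left, and multiply by a fixed cutoff supported in $I_n$ and equal to $1$ near $3a_n$. The bounds hold once the bump is narrow enough. Define

$$h_n(v)=\rho_n(v_n)\prod_{m<n}\chi_m(v_m),\qquad h(v)=\sum_n\big(k_n(v_n)+h_n(v)\big).$$

The Hessian of $h_n$ is $\omega\,e_n\otimes e_n+E_n(v)$, where $\omega=\max\{\rho_n''(v_n),0\}\prod_{m<n}\chi_m(v_m)$. The symmetric $n\times n$ matrix $E_n(v)$ has entries bounded by $\varepsilon_n$ times a constant depending only on $\chi_1,\dots,\chi_{n-1}$. Its $m$th row vanishes unless $v_m\ge2a_m$. Fix $\varepsilon_n$ so small that $|h_n|$, $\|\nabla h_n\|_1$ and the sum of the absolute values of the entries of $E_n$ are everywhere at most $\eta a_n/4$. The series for $h$ and for its gradient $Q$ then converge uniformly on bounded sets, and (b) holds.

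The Hessian of $h_n$ vanishes unless $v_n\in I_n$, and in that case every $h_m$ with $m>n$ vanishes around $v$. So at each $v$ at most one of these Hessians is nonzero. The termwise Hessian of $h$ is therefore

$$H(v)=\omega\,e_n\otimes e_n+R,\qquad R=E_n(v)+\operatorname{diag}\big(k_m''(v_m)\big).$$

In each nonzero row of $E_n$ we have $k_m''=\eta a_m/2\ge\eta a_n/2$, so $R$ is positive semidefinite. Only indices with $a_m<\|v\|$ contribute to $R$, whence

$$\|R\|\le\big(\tfrac14+\tfrac59\big)\,\eta\min\{\|v\|,1\}.$$

This proves (c) and $\|H(v)\|\le1$. Property (d) holds because $\chi_m(v_m)=1$ for $m<n$ when $\|v\|<10a_n$.

The formula in (a) holds for the partial sums of the series, which are smooth functions of finitely many coordinates. Their Hessians have norm at most $1$ and converge in norm to $H(v)$ at each $v$. Dominated convergence gives (a). Since $H(v)$ is positive semidefinite, $Q$ is monotone and $h$ is convex. □

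In particular, $Q$ is Lipschitz continuous with constant $1$, and by Lemma 2.4,

$$\langle Q(v')-Q(v),\,v'-v\rangle\ge\|Q(v')-Q(v)\|_1^2\qquad\text{for all }v,v'\in\ell_\infty.\tag{3.2}$$

Given unit vectors $z_n\in X$, we write $Z:\ell_1\to X$ for the operator with $Ze_n=z_n$. Thus $Z^*y=(\langle z_n,y\rangle)_n$.

**Proposition 3.3** (realization of a sequence). *For every sequence $z$ of unit vectors there is a proper, lower semicontinuous, convex $\varphi$ with $\operatorname{reg}\partial\varphi=1$ and $\operatorname{rad}\partial\varphi\ge1/\sigma(z)$.*

**Proof.** Take $\lambda=1/2$ in Lemma 3.2. Let $g=2h\circ Z^*$, with gradient $S=2Z\circ Q\circ Z^*:X^*\to X$, and note that $S(0)=0$. The convex function $g$ is the supremum of its tangent affine functions, whose slopes lie in $X$. Hence $g=\varphi^*$ for a proper, lower semicontinuous, convex $\varphi$ on $X$, and $F=\partial\varphi$ is $S^{-1}$.

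Parts (a) and (c) of the lemma give $\operatorname{reg}F\le1$. Let $z_n^*$ be a unit functional norming $z_n$. Part (d), applied to short segments in the direction $z_n^*$ from $3a_nz_n^*$, gives $\operatorname{reg}F\ge1$.

Now let $\|G\|\sigma(z)<1$, and choose $\beta<1$ with $|\langle z_n,Gz_n\rangle|\le\beta$ for large $n$. By Proposition 2.2, it suffices to show that $\operatorname{reg}(F+tG)\le1/(1-\beta)$ whenever $t\in[0,1]$ and $F+tG$ is strongly regular.

Let $S_t$ be the local inverse and let $w(s)$, $0\le s\le1$, traverse a segment near $0$ at constant speed. The curves $x(s)=S_t(w(s))$ and $y(s)=w(s)-tGx(s)$ are Lipschitz, and $x(s)=S(y(s))$. By Lemma 3.2(a), $x$ is an indefinite Bochner integral, so both curves are differentiable almost everywhere. Given $\varepsilon>0$, if the segment is close enough to $0$, part (c) yields for almost every $s$

$$\dot x=\alpha z_n+u,\qquad|\alpha|\le|\langle z_n,\dot y\rangle|,\qquad\|u\|\le\varepsilon\|\dot y\|,$$

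where either $\alpha=0$ or $n$ is so large that $|\langle z_n,Gz_n\rangle|\le\beta$. Substituting $\dot y=\dot w-tG\dot x$, we get $|\alpha|\le\|\dot w\|+\beta|\alpha|+\|G\|\|u\|$, and therefore

$$(1-\beta)\|\dot x\|\le\|\dot w\|+\varepsilon(1+\|G\|)\big(\|\dot w\|+\|G\|\|\dot x\|\big).$$

Integrating in $s$ and letting $\varepsilon\searrow0$ gives the required bound. □

**Proof of Theorem 1.3.** Both assertions follow by combining Propositions 3.1 and 3.3. □

**Proof of Theorem 1.5(c).** By Proposition 3.3, we need only find $z$ with $\sigma(z)=0$. Each listed space other than $L_1$ contains an isometric copy of $c_0$ or of some $\ell_p$ with $2<p<\infty$. By Pitt's theorem, every operator from that subspace to its dual is compact, so its unit vector basis will serve. In $L_1$, take the Rademacher functions. Both $(z_n)$ and $(Gz_n)$ are weakly null, and the Dunford-Pettis property of $L_1$ gives $\langle z_n,Gz_n\rangle\to0$. □

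## 4 The Lower Bound for Monotone Mappings

In the limit, a fixed linear mapping cannot couple a weakly null sequence to a fixed vector. A monotone mapping can, and it can do so in one direction only. Such a coupling raises the modulus without bringing the mapping any closer to irregularity.

**Proposition 4.1** (one-way coupling). *Let $e$ and $z_n$ be unit vectors in $X$ with $z_n\to0$ weakly, and define $M_n:X^*\to X$ by*

$$M_nw=\langle e,w\rangle e+\langle2e+z_n,w\rangle z_n .$$

*Then $c_{\rm mon}(X)\ge\limsup_n\|M_n\|$.*

**Proof.** Take $Q$ from Lemma 3.2, with $\lambda$ close to $1$. Define $V:X^*\to\ell_\infty$ by $(Vy)_n=\langle2e+z_n,y\rangle$, and let

$$S(y)=\langle e,y\rangle e+ZQ(Vy),\qquad F=S^{-1}.$$

For an increment $\Delta y$, put $\alpha=\langle e,\Delta y\rangle$ and let $d\in\ell_1$ be the increment of $Q(Vy)$. By (3.2),

$$\langle\Delta S,\Delta y\rangle=\alpha^2+\langle d,V\Delta y\rangle-2\alpha\sum_nd_n\ \ge\ (|\alpha|-\|d\|_1)^2\ \ge\ 0 .$$

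Thus $S$ is monotone. Being also Lipschitz continuous on all of $X^*$, it has a maximal monotone inverse $F$ with $\operatorname{reg}F<\infty$.

Since $\|2e+z_n\|\ge1$, there is $b_n\in X^*$ with $(Vb_n)_n=3a_n$ and $\|b_n\|\le3a_n$. Then $\|Vb_n\|\le9a_n$. By Lemma 3.2(a) and (d), sufficiently short difference quotients of $S$ at $b_n$ in a unit direction $w$ differ from $M_nw$ by at most $3(1-\lambda)+O(a_n)$. Therefore

$$\operatorname{reg}F\ge\limsup_n\|M_n\|-3(1-\lambda).\tag{4.1}$$

We claim that $\operatorname{rad}F\ge1$. Any secant sequence has the form

$$x_k=\alpha_ke+Zd^k,\qquad\alpha_k=\langle e,y_k\rangle,\qquad\|d^k\|_1\le\|y_k\|+2|\alpha_k|.$$

By Lemma 3.2(b), each coordinate of $d^k$ is eventually zero. Since $(z_n)$ is weakly null, so is $(Zd^k)$. Suppose $\|G\|<1$ and $y_k+Gx_k\to0$. Pairing with $e$ gives $\alpha_k(1+\langle e,Ge\rangle)\to0$, so $\alpha_k\to0$. But then $\|y_k\|\le\|G\|\|y_k\|+o(1)$, which forces $y_k\to0$. Hence $G$ is not critical, and the claim follows from Proposition 2.2. Now let $\lambda\nearrow1$ in (4.1). □

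It remains to find vectors for which $\|M_n\|$ is large. We use a blocking argument in the spirit of James [14], with a quadratic form as the quantity to be nearly maximized.

**Proof of Theorem 1.4.** There are weakly null sequences of unit vectors in $X$. Let $\theta$ be the supremum of $\sigma(z)$ over them. If $\theta=0$, Proposition 3.3 gives $c_{\rm mon}(X)=\infty$.

Otherwise fix $\varepsilon\in(0,1)$, and choose such a sequence $z$ and an operator $G$ with $\|G\|\le1$ so that

$$\langle z_n,Gz_n\rangle\to\theta'>(1-\varepsilon)^2\theta .$$

We claim that for some $m$ there are infinitely many $n$ with

$$\|az_m+bz_n\|\ge(1-\varepsilon)\sqrt{a^2+b^2}\qquad\text{for all real }a,b.\tag{4.2}$$

If not, for each $m$ we can choose $n>m$ violating (4.2) and so large that $|\langle z_m,Gz_n\rangle|+|\langle z_n,Gz_m\rangle|<1/m$. This produces a vector $u_m=az_m+bz_n$ with $a^2+b^2=1$ and $\|u_m\|<1-\varepsilon$. The sequence $(u_m)$ is weakly null and has $\langle u_m,Gu_m\rangle\to\theta'$, so its norms are eventually bounded away from zero. Normalizing it gives $\theta\ge\theta'/(1-\varepsilon)^2$, a contradiction.

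Take $e=z_m$ and retain the $n$ satisfying (4.2). If $a^2+b^2=1$, then (4.2) and the Hahn-Banach theorem provide $w\in X^*$ with $\|w\|\le1$, $\langle e,w\rangle=(1-\varepsilon)a$ and $\langle z_n,w\rangle=(1-\varepsilon)b$. By (4.2) again,

$$\|M_nw\|\ge(1-\varepsilon)^2\sqrt{a^2+(2a+b)^2}.$$

The maximum of the square root is $1+\sqrt2$. Apply Proposition 4.1 and let $\varepsilon\searrow0$. □

## 5 Application to Reflexive Lebesgue Spaces

In this section $X$ is reflexive and all sequences are bounded. We pass to subsequences, finitely often in each argument, so that the limits we write exist.

For a sequence $u=(u_n)$ in $X$ or $X^*$, let $u^0$ be its weak limit, regarded also as a constant sequence. Put $u^1=u-u^0$ and $|u|=\lim\|u_n\|$. Constant sequences are said to be of *type* $0$, and weakly null sequences of *type* $1$. With $\langle x,y\rangle=\lim\langle x_n,y_n\rangle$, we have

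$$\langle x,y\rangle=\langle x^0,y^0\rangle+\langle x^1,y^1\rangle .\tag{5.1}$$

Consider the following two properties of $X$, for constants $\nu,\mu\ge1$. Both are understood up to passage to a subsequence.

**(N)** If $x$ has type $i$ and $|x|>0$, there is a sequence $w$ of type $i$ in $X^*$ with $|w|=1$ and $\langle x,w\rangle\ge|x|/\nu$.

**(I)** If $r,\varepsilon>0$, and sequences $x$ in $X$ and $y$ in $X^*$ satisfy $|y^i|\le r|x^i|$ for $i=0,1$, there is $G\in L(X,X^*)$ with $\|G\|\le\mu r+\varepsilon$ and $Gx_n-y_n\to0$.

**Lemma 5.1** (norming and interpolation). *Let $1<p\le2$. Then $\ell_p$ has (N) and (I) with $\nu=\mu=1$, and $L_p[0,1]$ has them with $\nu=2$ and some finite $\mu$.*

**Proof.** For type $0$, (N) is the Hahn-Banach theorem. For type $1$, take unit functionals norming the $x_n$. In $\ell_{p'}$ these tend to zero coordinatewise, hence weakly. In $L_{p'}$, subtract their weak limit and normalize.

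For (I), let $[u,v]$ denote the operator of rank at most one and norm $\|v\|/\|u\|$ that sends $u$ to $v$ by means of the functional norming $u$. Put $[0,0]=0$. If $G_1$ satisfies $G_1x_n^1-y_n^1\to0$, then

$$G=G_1+[x^0,\,y^0-G_1x^0]$$

satisfies $Gx_n-y_n\to0$ and $\|G\|\le r+2\|G_1\|$. When $|x^1|=0$ we can take $G_1=0$. Otherwise we scale so that $|x^1|=1$.

In $\ell_p$ we may assume that $x_n^1-u_n\to0$ and $y_n^1-v_n\to0$, where $u_n,v_n$ are supported in the $n$th of a sequence of successive finite intervals, $\|u_n\|=1$, and $\|v_n\|\le r$. Take $G_1=\sum_{n\ge N}[u_n,v_n]$, and let $P$ be the projection onto the coordinates preceding the $N$th interval. The operator $G_1+P[x^0,y^0]P$ is block diagonal with blocks of norm at most $r$. Because $p\le p'$, its norm is at most $r$. As $N\to\infty$ we have $G_1x^0\to0$, and the distance from this operator to $G$ tends to zero. Thus $\mu=1$.

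The space $L_{p'}$ has an unconditional basis and Rademacher type $2$. Hence there is $C$ such that every weakly null sequence in its unit ball has a subsequence $(f_n)$ with $\|\sum c_nf_n\|\le C\|c\|_2$ for all $c\in\ell_2$. As above, choose weakly null $w_n$ with $\|w_n\|\le2$ and $\langle x_n^1,w_n\rangle\to1$. We may assume that both $(w_n/2)$ and $(y_n^1/(2r))$ satisfy this $\ell_2$ estimate, and that $|\langle x_m^1,w_n\rangle|\le2^{-\max\{m,n\}}$ for $m\ne n$. Then $G_1=\sum_n\langle\cdot,w_n\rangle y_n^1$ has norm at most $4C^2r$ and satisfies $G_1x_n^1-y_n^1\to0$. So $\mu=1+8C^2$ will do. □

The next result says that the one-way coupling of Section 4 is the only possible obstruction in these spaces.

**Proposition 5.2** (triangular estimate). *Let $X$ have (N) and (I). Let $F$ be monotone and metrically regular, and let $0<\mu r<\operatorname{rad}F$. Then every secant sequence $(x,y)$ satisfies, for one of the two orderings $(i,j)$ of $\{0,1\}$,*

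$$r|x^i|\le|y^i|,\qquad r|x^j|\le2\nu|y^i|+|y^j| .$$

**Proof.** Scale $F$ so that $r=1$. If $|y|=0$, then $|x|=0$. Any secant sequence with $|y|>0$ satisfies

$$|x^0|<|y^0|\qquad\text{or}\qquad|x^1|<|y^1|,\tag{5.2}$$

since otherwise (I) would produce a critical operator $-G$ of norm less than $\operatorname{rad}F$.

Suppose first that $y$ has type $i$, and let $j=1-i$. We claim that

$$|x^i|\le|y|,\qquad|x^j|\le2\nu|y| .\tag{5.3}$$

We may take $|y|=1$. The first inequality follows from (5.2). If the second fails, (N) gives $w$ of type $j$ with $|w|=1$ and $\langle x^j,w\rangle<-2$. In the notation of (2.1), let $u_n$ be the difference quotient of $S$ from $b_n+\tau_ny_n$ in the direction $w_n$, with step $\tau_n$. Then $(u,w)$ and $(x+u,y+w)$ are both secant sequences.

Applied to the first of them, (5.2) gives $|u^j|<1$. Hence $|(x+u)^j|>1=|(y+w)^j|$. Applied to the second, (5.2) must therefore give $|(x+u)^i|<1$. Monotonicity and (5.1) now lead to the contradiction

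$$0\le\langle(x+u)^i,y\rangle+\langle x^j,w\rangle+\langle u^j,w\rangle<1-2+1 .$$

This proves (5.3).

For general $y$, choose $i$ according to (5.2). Inserting the intermediate points $b_n+\tau_ny_n^i$ splits $(x,y)$ into two secant sequences, with directions $y^i$ and $y^j$. By (5.3), their contributions to $|x^j|$ are at most $2\nu|y^i|$ and $|y^j|$, respectively. □

**Proof of Theorem 1.5(b).** Apply Proposition 5.2 to an extremal secant sequence. In $L_p$, the bounds $|y^0|\le1$ and $|y^1|\le2$ give $r\operatorname{reg}F\le5|y^i|+|y^j|\le11$. Hence $c_{\rm mon}(L_p)\le11\mu$.

In $\ell_p$ we have $|x|^p=|x^0|^p+|x^1|^p$ and $|y|^{p'}=|y^0|^{p'}+|y^1|^{p'}$. So $r\operatorname{reg}F\le\gamma_p$ for every positive $r<\operatorname{rad}F$, and $c_{\rm mon}(\ell_p)\le\gamma_p$. The reverse inequality is Proposition 4.1 for the unit vectors $e=e_1$ and $z_n=e_{n+1}$ of $\ell_p$.

Finally, we compute $\sigma(\ell_p)$. For any sequence $z$ of unit vectors, (N) gives $y$ with $|y^i|=|z^i|$ and $\langle z^i,y^i\rangle=|z^i|^2$. Then (I) and (5.1) show that

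$$\sigma(z)\ge|z^0|^2+|z^1|^2\ge2^{1-2/p}.$$

For $z_n=2^{-1/p}(e_1+e_{n+1})$, the cross terms in $\langle z_n,Gz_n\rangle$ tend to zero, so $\sigma(z)\le2^{1-2/p}$. Theorem 1.3 now gives the value of $c_{\rm sub}(\ell_p)$. □

## 6 Application to $\ell_1$

On $\ell_1$, we will replace the varying directions of an extremal secant sequence by one fixed direction in $\ell_\infty$. This requires control over the dependence of $S$ on remote coordinates, which a general Lipschitz mapping does not offer. Monotonicity supplies it, in a way reminiscent of Hájek's compactness theorem for derivatives of smooth functions on $c_0$ [10].

The tool is Kalton's concentration principle for interlaced tuples [15]. Its validity in $\ell_1$ is known (see [17]), and we include a proof of the form needed here.

**Lemma 6.1** (interlacing). *Let $L>0$, and let $f$ be a bounded mapping from the increasing $k$-tuples of positive integers into $\ell_1$. Suppose $\|f(\mathbf n)-f(\mathbf m)\|\le L$ whenever $n_1<m_1<n_2<\dots<n_k<m_k$. Then there is $\tilde x\in\ell_1$ such that $\|f(\mathbf n)-\tilde x\|\le L$ for some tuples $\mathbf n$ with arbitrarily large $n_1$.*

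**Proof.** Take all limits along a free ultrafilter. If $u_n$ is bounded in $\ell_1$ and tends to zero coordinatewise, then

$$\lim\|a+u_n\|=\|a\|+\lim\|u_n\|\qquad\text{for every }a\in\ell_1.\tag{6.1}$$

Let $f_k=f$, and let $f_{j-1}(n_1,\dots,n_{j-1})$ be the coordinatewise limit of $f_j(n_1,\dots,n_j)$ in $n_j$. Put $D_j=\lim_{n_1}\cdots\lim_{n_j}\|f_j-f_{j-1}\|$.

In $\|f(\mathbf n)-f(\mathbf m)\|$, take limits successively in $m_k,n_k,\dots,m_1,n_1$. Using (6.1) at each step, we get $2\sum_jD_j\le L$. In the same way, the iterated limit of $\|f(\mathbf n)-f_0\|$ is $\sum_jD_j<L$. Take $\tilde x=f_0$. □

**Proposition 6.2** (automatic continuity). *Let $B$ be the closed unit ball of $\ell_\infty$, and let $S:5B\to\ell_1$ be monotone and Lipschitz continuous. Then on $B$ the mapping $S$ is continuous from the topology of coordinatewise convergence to the norm topology.*

**Proof.** Let $L>0$ be a Lipschitz constant. Suppose $b$ and $b+w_j$ lie in $B$, with $w_j\to0$ coordinatewise, and put $x_j=S(b+w_j)$. It suffices to find a subsequence converging to $S(b)$. We may assume that $x_j-x-u_j\to0$ in norm, where $x\in\ell_1$, the $u_j$ are supported in successive finite intervals, and $\|u_j\|\to\delta$.

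Fix $k$. For an increasing $2k$-tuple $\mathbf n$, define

$$\psi_{\mathbf n}(j)=\frac{\#\{i\le k\mid n_i\le j\}-\#\{i\le k\mid n_{k+i}\le j\}}{k},\qquad T(\mathbf n)=4\sum_j\psi_{\mathbf n}(j)\operatorname{sgn}u_j ,$$

where the sign is taken coordinatewise and $\operatorname{sgn}0=0$. The function $\psi_{\mathbf n}$ has values in $[0,1]$, vanishes for $j<n_1$, and equals $1$ at $j=n_k$. If $\mathbf n$ and $\mathbf m$ are interlaced as in Lemma 6.1, each of the two counts for $\mathbf n$ exceeds the corresponding count for $\mathbf m$ by $0$ or $1$. Hence $\|T(\mathbf n)-T(\mathbf m)\|\le4/k$.

The lemma gives $\tilde x\in\ell_1$ and a sequence of tuples, with $n_1\to\infty$, along which $\|S(b+T(\mathbf n))-\tilde x\|\le4L/k$. Along this sequence put $j=n_k$ and $T=T(\mathbf n)$. The vectors $T-w_j$ have norm at most $6$ and tend to zero coordinatewise, so their pairings with $x$ and $\tilde x$ tend to zero. Also $\langle u_j,T\rangle=4\|u_j\|$ and $\|w_j\|\le2$. By monotonicity,

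$$2\delta+o(1)\le\langle x_j,T-w_j\rangle\le\langle S(b+T),T-w_j\rangle\le24L/k+o(1).$$

Since $k$ is arbitrary, $\delta=0$, and so $x_j\to x$ in norm.

For $w\in B$ it follows that

$$\langle S(b+w)-x,w\rangle=\lim_j\langle S(b+w)-x_j,w-w_j\rangle\ge0 .$$

Replacing $w$ by $\tau w$, dividing by $\tau$ and letting $\tau\searrow0$, we conclude that $x=S(b)$. □

**Lemma 6.3** (a common norming vector). *Let $(\xi_n)$ be bounded in $\ell_1$, with $\xi_n$ supported in $[1,N_n]$ and $N_n\to\infty$. Let $N_n'\ge N_n$ and $\varepsilon>0$. Then there is $y\in B$ such that, for infinitely many $n$, $y$ vanishes on $(N_n,N_n']$ and $\langle\xi_n,y\rangle\ge\|\xi_n\|-\varepsilon$.*

**Proof.** We may assume that $\xi_n\to\xi\in\ell_1$ coordinatewise. Choose $N_0'$ with $\sum_{i>N_0'}|\xi(i)|\le\varepsilon/4$. Pass to a subsequence for which

$$N_n>N_{n-1}',\qquad\sum_{i\le N_{n-1}'}|\xi_n(i)-\xi(i)|\le\varepsilon/4 .$$

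Let $y$ equal $\operatorname{sgn}\xi$ on $[1,N_0']$, $\operatorname{sgn}\xi_n$ on $(N_{n-1}',N_n]$, and $0$ elsewhere. Only the coordinates $i\le N_{n-1}'$ contribute to $\|\xi_n\|-\langle\xi_n,y\rangle$. Their contribution is at most $\varepsilon/2+\|\xi\|-\langle\xi,y\rangle\le\varepsilon$. □

**Proof of Theorem 1.5(a).** Let $F:\ell_1\rightrightarrows\ell_\infty$ be monotone with $\kappa=\operatorname{reg}F\in(0,\infty)$, and let $0<\varepsilon<\kappa/4$. Take an extremal secant sequence (2.1). Lemma 6.3, applied to truncations of the $x_n$, gives $w\in B$ with $\langle x_n,w\rangle>\kappa-\varepsilon$ along a subsequence.

The function $g=\langle S(\cdot),w\rangle$ is Lipschitz continuous around $0$. By Proposition 6.2, after scaling, it is also continuous for coordinatewise convergence on a small closed ball. This continuity is uniform, since the ball is compact in that topology.

The inequality $g(b_n+\tau_ny_n)-g(b_n)>(\kappa-\varepsilon)\tau_n$ therefore persists when $y_n$ is truncated to its first $N_n$ coordinates, for some $N_n\ge n$. Let $Y_n\subset\ell_\infty$ be the span of these coordinates. On the set of $b_n+u$ with $u\in Y_n$ and $\|u\|<2\tau_n$, the least Lipschitz constant of $g$ exceeds $\kappa-\varepsilon$. By Rademacher's theorem, this set contains a point $b_n'$ at which $g$ is differentiable along $Y_n$, with a gradient $\xi_n$ satisfying $\|\xi_n\|_1>\kappa-\varepsilon$. The $\xi_n$ are bounded, and $b_n'\to0$.

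Choose $s_n\in(0,1/n)$ so that

$$g(b_n'+s_nu)-g(b_n')\ge s_n\big(\langle\xi_n,u\rangle-\varepsilon\big)\qquad\text{for all }u\in B\cap Y_n .$$

By uniform continuity, there is then $N_n'\ge N_n$ such that

$$|g(b_n'+s_ny)-g(b_n'+s_nu)|\le\varepsilon s_n$$

whenever $y,u\in B$ agree in their first $N_n'$ coordinates.

Let $y$ be given by Lemma 6.3 for these data. For infinitely many $n$, its truncation $u\in Y_n$ agrees with it in the first $N_n'$ coordinates and has $\langle\xi_n,u\rangle>\kappa-2\varepsilon$. Hence the quotients

$$x_n'=\frac{S(b_n'+s_ny)-S(b_n')}{s_n}$$

satisfy $\langle x_n',w\rangle\to\alpha\ge\kappa-4\varepsilon$ along a subsequence. In particular $y\ne0$.

The pairs $(x_n',y)$ form a secant sequence, and the rank-one operator $G=-\alpha^{-1}\langle\cdot,w\rangle y$ has $y+Gx_n'\to0$. So $G$ is critical. By Proposition 2.2, $F+tG$ fails to be metrically regular for some $t\in(0,1]$, and $\|tG\|\le1/(\kappa-4\varepsilon)$. Letting $\varepsilon\searrow0$ and using (1.1), we obtain $\operatorname{rad}F=1/\kappa$, with perturbations of rank one sufficing. □
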